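# Deep Linear Transformers on Markov Chains: The Global Optimum Is Easy to Reach for Two States and #P-Hard for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear self-attention (LSA) is a standard model for in-context learning, but its global optimum is understood mainly for one layer or for restricted deep models. We determine the optimum over all depths for in-context prediction of Markov chains, together with the cost of reaching it. (1) Single-head LSA, with no MLP and no extra embedding dimension, simulates every Boolean circuit that maps the context's Gram matrix to a linear predictor, with polynomial overhead. The converse simulation also holds. (2) For two-state chains with the uniform prior, weights within ε of the optimum over all depths can be computed in time polynomial in the chain length, the logarithm of the context size, and log(1/ε). (3) For three or more states, the same training problem is #P-hard. In that case ε-optimal networks of polynomial size exist if and only if the permanent has polynomial-size circuits.

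## 1 Introduction

Theories of in-context learning (ICL) ask which algorithm a transformer runs when its pretraining loss is minimized. For one LSA layer and Gaussian regression, the answer is a step of preconditioned gradient descent [3, 4, 5].

Ding et al. [1] posed this question for prompts made of several trajectories of an unknown Markov chain. For one layer, they solve a convex relaxation and argue that mapping its solution back to weights is NP-hard. For many layers, they read the forward pass of a restricted model as multi-objective descent, and they observe that depth improves accuracy. This leaves open what the best deep model predicts, whether a small network implements that prediction, and whether its weights can be found efficiently.

We answer these questions for the architecture, embedding and uniform priors of [1]. At large depth the architecture ceases to be an obstacle. What remains is the problem of inferring the kernel from a Gram matrix, and its complexity changes between two and three states.

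**Our contributions.**

- We characterize efficient LSA. Polynomial-size networks compute, to exponential accuracy, exactly the polynomial-size circuit functions of the Gram matrix that vanish at zero (Theorem 3.2). This identifies the optimum over all depths for every prior (Corollary 3.3).
- For binary chains, we give a polynomial-time algorithm that outputs a network competitive with all depths, widths and head counts (Theorem 4.1). We also find the long-context optimal loss (Proposition 4.2).
- For every fixed larger state space, we prove that reaching the optimum is equivalent to computing the permanent (Theorem 4.3).

**Related work.**

(1) **Optimality and training.** Deep LSA has been analyzed through descent algorithms and looped models [2, 3, 6]. Vladymyrov et al. [7] show that it always maintains a linear predictor, and that it can run a second-order least-squares solver. Lemma 3.1 and our normalization step build on these two observations. One layer is learnable in polynomial time when enough heads are allowed [8]. The one-layer hardness claim of [1] is argued through a more general bilinear problem, and we do not use it.

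(2) **Expressivity.** The closest work is [9], which studies Lie generation by linear attention and the depth needed to represent polynomial functions of the Gram matrix. Control theory also gives qualitative universality for residual networks [10]. Our contribution here is the efficient simulation of arbitrary circuits at the original width, and we do not claim qualitative universality as new. Earlier simulations of programs by transformers [8, 11, 12] design their own input encodings, whereas our prompt contains only raw data.

We borrow three further ideas: storing many bits in one number [13, 14], Valiant's amplification polynomial [15], and the difficulty of recovering a set system from its intersection sizes [16].

## 2 Preliminaries

### 2.1 Markov Chains

The state space is $\mathcal S=\{0,\dots,t\}$. Each prompt draws a kernel $\mathsf P=(p_{ij})$ from a prior. It then draws $n+1$ independent trajectories $s_1,\dots,s_{d+1}$ from this kernel and a fixed initial distribution. Throughout, $d\ge2$.

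Under the *uniform prior*, the rows of $\mathsf P$ are independent and uniform on the simplex. As in [1], the initial state is Bernoulli($p$), with $p\in(0,1)$, when $t=1$. It is uniform on $\mathcal S$ when $t\ge2$.

### 2.2 Data Formalism

Write trajectory $i$ as $z_i=(x_i;y_i)$, where $y_i$ is its last state. The first $n$ trajectories are the *context*. We abbreviate the query $(x_{n+1},y_{n+1})$ to $(x,y)$ and put

$$Z_0=\begin{bmatrix}x_1&\cdots&x_n&x\\ y_1&\cdots&y_n&0\end{bmatrix},\qquad G=\sum_{i=1}^n z_iz_i^\top .$$

Let $\mathcal G$ be the finite set of Gram matrices $G$ of contexts over $\mathcal S$.

### 2.3 Model and Training Objective

With $M=\mathrm{diag}(I_n,0)$, a network $\theta=(P_l,Q_l)_{l<L}$ computes

$$Z_{l+1}=Z_l+\tfrac1nP_lZ_lMZ_l^\top Q_lZ_l .$$

Its prediction $\mathtt{TF}(Z_0;\theta)$ is entry $(d+1,n+1)$ of $Z_L$, and its loss is

$$f(\theta)=\mathbb E\big[(\mathtt{TF}(Z_0;\theta)-y)^2\big].$$

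We call this a *plain* network. A *general* network may sum several heads in each layer and append zero rows to $Z_0$. All our constructions are plain, and our lower bound holds for general networks.

A network has **size at most $\kappa$** if:

- its depth, width and head count are at most $\kappa$;
- its weights are rationals with at most $\kappa$ bits;
- on every prompt, all entries of all $Z_l$ have magnitude at most $2^\kappa$.

## 3 Global Optimum and Expressive Power of Multilayer LSA

**Reparameterized objective.** We enlarge the parameter space to all tables $w:\mathcal G\to\mathbb R^d$ with $w(0)=0$. Define

$$\Gamma(G)=\mathbb E[xx^\top\mid G],\qquad h(G)=\mathbb E[xy\mid G],\qquad w^*(G)=\Gamma(G)^+h(G).$$

We set $w^*(G)=0$ instead if $G=0$ or if $G$ has probability zero. Let $f^*=\mathbb E[(w^*(G)^\top x-y)^2]$.

**Lemma 3.1 (Convex relaxation).** *Every general network predicts $w_\theta(G)^\top x$ for a table $w_\theta$ with $w_\theta(0)=0$. Moreover,*

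$$f(\theta)=f^*+\mathbb E\big[((w_\theta(G)-w^*(G))^\top x)^2\big].\tag{1}$$

*Proof.* By induction $Z_l=T_lZ_0$, where $T_0=I$ and

$$T_{l+1}=\big(I+\tfrac1nP_lT_lGT_l^\top Q_l\big)T_l.\tag{2}$$

For general networks, sum over heads and pad $G$ with zeros. Thus $w_\theta(G)$ consists of the first $d$ entries of row $d+1$ of $T_L$, and $T_L=I$ when $G=0$. For $G\ne0$, the vector $h$ lies in the range of $\Gamma$, so $\Gamma w^*=h$. Hence the cross term in (1) vanishes. ∎

**Recovering transformer parameters.** The next theorem shows that the relaxation is tight, and that weights can be recovered efficiently from any circuit for the table.

**Theorem 3.2 (LSA and circuits simulate each other).** *Let $b\ge1$.*

*(i) Suppose a Boolean circuit of size $S$, counting inputs and outputs, maps each $G\in\mathcal G$ to a fixed-point vector $w(G)\in\mathbb Q^d$, with $w(0)=0$. Then a plain network satisfying*

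$$\max_{G\in\mathcal G}\|w_\theta(G)-w(G)\|_\infty\le2^{-b}$$

*can be constructed in time, and with size, $\mathrm{poly}(S,d,\log(2nt),b)$.*

*(ii) Given $G\in\mathcal G$ and a general network of size $\kappa$, one can compute $w_\theta(G)$ to accuracy $2^{-b}$ in time $\mathrm{poly}(\kappa,d,\log(2nt),b)$.*

*Proof (sketch).* There is no spare row to compute in, and the data must survive the computation. We choose a combination of rows whose squared norm encodes all of $G$, and we normalize it. The components of two other rows along this unit vector serve as a memory and a flag. Their orthogonal components retain the data. These two registers suffice to evaluate a circuit and to write its output into the label row. Appendix A gives the full proof. ∎

Every table on a finite set can be rounded and computed by some circuit. Together with (1), this gives the following.

**Corollary 3.3 (Optimum over all depths).** *For every prior, the infimum of $f$ over plain networks and the infimum over general networks both equal $f^*$.*

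The relaxed one-layer optimum of [1] restricts $w$ to be linear in $G$, so its loss is at least $f^*$.

## 4 The Complexity of Reaching the Optimum

Call a network *ε-optimal* if $f(\theta)\le f^*+\varepsilon$, where $0<\varepsilon\le1/2$.

**Theorem 4.1 (Two states).** *Let $t=1$, and let $p$ be a fixed rational. For the uniform prior, an ε-optimal plain network can be computed in time, and with size,*

$$\mathrm{poly}(d,\log(2n),\log(1/\varepsilon)).$$

*For any finitely supported rational prior with a description of $\ell$ bits, the same holds with $\mathrm{poly}(d,n,\ell,\log(1/\varepsilon))$.*

For binary states, $G$ determines the transition counts and hence the posterior. The proof is in Appendix B, which also evaluates the optimum. Given the kernel, put $v_\tau=\mathbb E[\mathrm{Var}(s_\tau\mid s_{\tau-1})]$. The Bayes loss with a known kernel is $\mathbb E\,v_{d+1}$.

**Proposition 4.2 (Long-context optimal loss).** *For $t=1$ and the uniform prior,*

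$$\lim_{n\to\infty}f^*=\mathbb E\left[v_{d+1}+\Big(\frac1{(1-p)p_{01}^2}+\sum_{\tau=2}^d\frac1{v_\tau}\Big)^{-1}\right].$$

*As $d\to\infty$, this equals $(1+1/d+o(1/d))\,\mathbb E\,v_{d+1}$.*

With three states, $G$ no longer determines the counts. For example, the transitions $0\to1,\ 1\to2,\ 2\to0$ have the same Gram matrix as their reversals. An optimal network must weigh all the contexts that could have produced $G$.

Let PERM be the problem of counting perfect matchings in a bipartite graph. It is #P-complete under polynomial-time Turing reductions [17].

**Theorem 4.3 (Three or more states).** *Fix $t\ge2$ and the uniform prior.*

*(i) ε-optimal networks of size $\mathrm{poly}(n,d,\log(1/\varepsilon))$ exist for all $n,d,\varepsilon$ if and only if PERM has polynomial-size circuits.*

*(ii) Such networks can be computed in time $\mathrm{poly}(n,d,\log(1/\varepsilon))$ if and only if PERM can be solved in polynomial time.*

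*Both statements hold for plain networks and for general networks.*

In particular, efficient training would imply P = NP. The mere existence of small ε-optimal networks would imply NP ⊆ P/poly. The prior in this theorem is fixed and encodes no hard instance.

*Proof (sketch).* From a graph we build a Gram matrix compatible with at most two transition-count matrices. Their posterior odds are a known multiple of the number of perfect matchings. Padding the context makes the two count matrices prescribe different predictors, so that $w^*(G)$ reveals the odds. Conversely, $w^*$ is computable with a #P oracle, and Theorem 3.2 turns an algorithm for it into weights. Appendix C gives the full proof. ∎

## 5 Conclusion

Deep LSA can implement any efficient rule that maps the Gram matrix to a linear predictor, subject only to $w(0)=0$. Its optimum over all depths is therefore a conditional least-squares predictor, and the cost of reaching it is the cost of inference from $G$. For Markov chains this cost is polynomial with two states and that of the permanent with three or more.

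**Limitation.** Our networks use polynomially many bits of precision, and we do not claim that gradient descent finds them. They modify input rows, so they lie outside the label-only subspace that [1] uses for its multi-objective interpretation. The hardness proof uses exponentially small ε, an accuracy that Theorem 4.1 attains for two states. The complexity of inverse-polynomial accuracy with three states remains open.

# Appendix

## A Proof of the Circuit Simulation (Theorem 3.2)

### A.1 Stability and Counter Programs

**Lemma A.1 (Stability).** *There is an absolute constant $c$ with the following property. Let $\xi_l=F_l(\xi_{l-1})$ for $1\le l\le L$, where each $F_l$ is a polynomial map of degree at most three. Suppose that the dimension, the coefficients and all $\|\xi_l\|_\infty$ are at most $R\ge2$.*

*Let $\eta\le R^{-cL}$. Consider a perturbed run whose initial error is at most $\eta$, and whose additional error at each step is at most $\eta$ whenever it is within distance $1$ of the exact run. Then it stays within $R^{cL}\eta$ of the exact run.*

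*Proof.* On the unit ball around $\xi_{l-1}$, the map $F_l$ is $R^{c-1}$-Lipschitz for a suitable $c$. By induction, the error after $l$ steps is at most $R^{cl}\eta\le1$. ∎

A *counter program* has an integer $m$ and an accumulator vector $o'$. It is a list of instructions of the form

$$\text{if }m\ge\vartheta,\text{ add }\alpha\text{ to }m\text{ and add }v\text{ to }o'.$$

**Lemma A.2.** *Let a circuit of $S'$ NAND gates map a $b'$-bit integer $I$ to integers $o_1,\dots,o_d\in[0,\Lambda)$, where $\Lambda$ is a power of two. Put $W=2^{b'}4^{S'}\Lambda$. One can efficiently construct a program of $b'+3S'$ instructions that takes*

$$(m,o')=(4^{S'}\Lambda I,\ 0)\quad\text{to}\quad(o_1,\ (o_2,\dots,o_d)).$$

*Throughout, $m,\vartheta\in[0,W]$, $|\alpha|\le W$ and $\|v\|_\infty\le\Lambda$.*

*Proof.* Order the gates topologically. Give gate $i$ the weight $W_i=4^{S'-i}\Lambda$, and give input bit $j$ the weight $2^j4^{S'}\Lambda$.

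To *fire* a wire means to add to $m$ the weights of the gates it feeds, counted with multiplicity. If the wire is bit $k$ of an output, firing also adds $2^k$ to $m$ (for $o_1$) or to the corresponding coordinate of $o'$.

Process the input bits from most to least significant. If $m$ is at least the bit's weight, subtract that weight and fire the bit. Then process each gate $i$ with three instructions:

1. Fire it unconditionally, using $\vartheta=0$.
2. If $m\ge2W_i$, subtract $2W_i$ and undo the firing.
3. If $m\ge W_i$, subtract $W_i$.

Each gate's digit is at most $2$, and the part of $m$ holding $o_1$ is less than $\Lambda$. So everything below a given weight sums to less than that weight. When gate $i$ is reached, all higher digits have been cleared, and its own digit counts its true inputs. It therefore remains fired exactly when its NAND value is $1$. ∎

### A.2 From Circuits to Networks

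Here "polynomial" refers to $S,d,\log(2nt),b$. A quantity is *moderate* if its magnitude is at most $2^{\text{polynomial}}$. Put $D=d+1$. At $G=0$ every layer is the identity, as required, so assume $G\ne0$.

**Row operations.** Write $\langle r,r'\rangle=r^\top Gr'$. Taking $P=ne_i\alpha^\top$ and $Q=\beta\gamma^\top$ in (2) performs

$$\text{row }i\ \mathrel{+}=\ \langle\rho,\rho'\rangle\,\rho'',\tag{3}$$

where $\rho,\rho',\rho''$ are any fixed linear combinations of the current rows of $T$. For an invertible $U$, we can instead perform (3) on the rows of $UT$, by using the weights $U^{-1}PU$ and $U^\top QU$.

Choose an integer $B=2nt^2+1$ and set

$$\sigma_i=(i-1)+2D(i-1)^2,\qquad a=(B^{\sigma_1},\dots,B^{\sigma_D}).$$

The sum $\sigma_i+\sigma_j$ determines both the sum and the sum of squares of $i-1$ and $j-1$. It therefore determines $\{i,j\}$. Hence the base-$B$ digits of the positive integer

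$$N=\langle a,a\rangle$$

encode $G$. This integer has polynomially many bits.

Let $U$ be the identity with its first row replaced by $a^\top$. It is invertible because $a_1=1$. Denote the rows of $UT$ by $r_1,\dots,r_D$. Initially they are $a,e_2,\dots,e_D$, and $r_D$ is always the last row of $T$. Put

$$\hat a=a/\sqrt N,\qquad r^\perp=r-\langle r,\hat a\rangle\hat a .$$

The vectors $\hat a$ and $e_j^\perp$ are moderate.

**The target.** Write $w=w(G)$ and $c_j=w_j-w_1a_j$ for $2\le j\le d$. The vector

$$\omega=e_D+w_1a+\sum_{j=2}^dc_je_j=e_D^\perp+\sum_{j=2}^dc_je_j^\perp+\lambda\hat a,\qquad\lambda=\langle\omega,\hat a\rangle,\tag{4}$$

has first $d$ coordinates equal to $w$. It suffices to make $r_D$ close to $\omega$.

For polynomial $F$, a polynomial-size circuit can take $N^3$, recover $N$ and $G$, evaluate $w(G)$, and output integers $o_j\in[0,\Lambda)$ such that

$$2^{-F}(o_1-\Lambda/2)\approx\lambda,\qquad2^{-F}(o_j-\Lambda/2)\approx c_j\quad(j\ge2).$$

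Each error is at most $2^{-F}$, and $\Lambda$ is a moderate power of two. Choose $F$ so that these errors change (4) by at most $2^{-b}/4$.

Apply Lemma A.2 to this circuit. Scale every $v$ by $2^{-F}$, and append an unconditional instruction that subtracts the offsets. The accumulator now ends at the rounded values of $(c_2,\dots,c_d)$.

**Loading and normalizing.** Let $K$ be a large integer, chosen below. The first layer performs $r_2\mathrel{+}=K\langle r_1,r_1\rangle r_1$, which gives

$$r_2=e_2+KN^{3/2}\hat a .$$

Choose a moderate integer $\gamma_0\ge\max_{\mathcal G}\sqrt N$, and put $\gamma_k=(2/3)^k\gamma_0$. For $k=0,1,\dots$, apply

$$r_1\mathrel{+}=-\frac{\langle r_1,r_1\rangle}{3\gamma_k^2}\,r_1 .$$

After $k$ steps we have $r_1=\gamma_k\chi_k\hat a$, where $\chi_0\in[1/\gamma_0,1]$ and $\chi_{k+1}=\chi_k(3-\chi_k^2)/2$.

This iteration increases and stays in $(0,1]$. Below $1/2$, it multiplies $\chi$ by at least $11/8$. Above $1/2$, it multiplies $1-\chi$ by at most $5/8$. So $O(\log\gamma_0+\log(1/\delta))$ layers give $1-\chi_k\le\delta$.

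Later layers use $r_1/\gamma_k$ in place of $\hat a$. For now, suppose that these two vectors are equal.

**Two registers.** Define $m$, $u$ and $\phi$ by

$$r_2=e_2^\perp+Km\hat a,\qquad r_D=\phi+Ku\hat a,\qquad\langle\phi,\hat a\rangle=0 .$$

Initially $\phi=e_D^\perp$, while $m-N^{3/2}$ and $u$ are moderate multiples of $1/K$. For an affine function $A=\alpha_0+\alpha_1m+\alpha_2u$, consider the row combination

$$\rho_A=\alpha_0\hat a+\frac{\alpha_1r_2+\alpha_2r_D}K=A\hat a+\frac{\alpha_1e_2^\perp+\alpha_2\phi}K .$$

Two operations are available.

- *Arithmetic.* For affine $A$ and $A'$, add $K\langle\rho_A,\rho_{A'}\rangle\hat a$ to $r_2$ or $r_D$. This adds $AA'$ to $m$ or $u$ and leaves $\phi$ unchanged. The only error is $K^{-2}\langle\alpha_1e_2^\perp+\alpha_2\phi,\ \alpha_1'e_2^\perp+\alpha_2'\phi\rangle$.
- *Writing.* Add $\langle\rho_u,\hat a\rangle\sum_{j=2}^dv_jr_j$ to $r_D$, and then subtract $\langle r_D,\hat a\rangle\hat a$ from $r_D$. These two layers add $u\sum_jv_je_j^\perp$ to $\phi$ and set $u=0$, exactly.

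The *ideal run* applies these operations to $(m,u,\phi)$ with the $K^{-1}$ and $K^{-2}$ errors omitted. It does not depend on $K$.

**Executing the program.** In the ideal run, square $m$ by adding $m(m-1)$, and then multiply it by $4^{S'}\Lambda$. This gives the starting value of Lemma A.2 with $I=N^3$.

For the comparisons, use $\psi(u)=1-(1-u^2)^2$. It is implemented by $u\mathrel{+}=u(u-1)$ followed by $u\mathrel{+}=u(1-u)$. It maps $[0,1]$ into itself, and with $g=(\sqrt5-1)/2$,

$$\psi(u)-u=u(1-u)(u-g)(u+g+1).$$

Thus the distance from $g$ grows geometrically until $u$ is halfway to the endpoint on its side. From then on, the distance to that endpoint shrinks geometrically. Starting at least $1/(64W)$ from $g$, we come within $\eta$ of the endpoint after $O(\log W+\log(1/\eta))$ iterations.

Fix a rational $g_0$ of polynomial length within $1/(64W)$ of $g$. Execute an instruction $(\vartheta,\alpha,v)$, starting from $u=0$, as follows:

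1. Set $u=g_0+(m-\vartheta+\tfrac12)/(8W)$.
2. Iterate $\psi$ as above.
3. Add $\alpha u$ to $m$.
4. Write $v$, which also resets $u$.

Suppose $m$ is within $1/4$ of its intended integer value. Then step 1 puts $u$ in $[0,1]$, on the correct side of $g$ and at least $1/(64W)$ from it. After step 2, $u$ is within $\eta$ of the truth value of the test.

Each instruction therefore adds at most $W\eta$ to the error in $m$, and a moderate multiple of $\eta$ to the error in $\phi$. These errors accumulate additively. Choose $\eta$, with $1/\eta$ moderate, so that the error in $m$ stays below $1/4$ and the total effect on (4) is at most $2^{-b}/4$.

After the last instruction, $u=0$ exactly. One more layer (3) adds $2^{-F}(m-\Lambda/2)\hat a$ to $r_D$. In the ideal run the result is within $2^{-b}/2$ of $\omega$.

**Removing the idealizations.** The ideal run is now fixed. It has polynomial length, moderate coefficients and moderate states. By Lemma A.1, applied to $(m,u,\phi)$, a moderate $K$ makes the omitted errors change the output by at most $2^{-b}/4$.

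With $K$ fixed, all rows in the run with exact $\hat a$ are moderate. Apply Lemma A.1 again, to the layers after normalization, with first row $r_1/\gamma_k$. The coefficients of these maps do not depend on $k$. Hence some $\delta$ with $1/\delta$ moderate makes inexact normalization change the output by at most $2^{-b}/4$.

The choices were made in the order $F,\eta,K,\delta$, using bounds uniform over $\mathcal G$. All weights are efficiently computable rationals of polynomial length, and all activations are moderate. This proves (i). ∎

### A.3 From Networks to Circuits

Let $G_l=T_lGT_l^\top$, and let $X_l$ be the first $d$ columns of $T_l$. Put $A_l=I+\frac1n\sum P_lG_lQ_l$, where the sum is over heads. Then

$$G_{l+1}=A_lG_lA_l^\top,\qquad X_{l+1}=A_lX_l .$$

These maps have degree at most three. The matrix $G_l$ is the Gram matrix of the context activations, so its entries are at most $n4^\kappa$ in magnitude. The columns of $X_l$ are the query activations for $x=e_1,\dots,e_d$, so its entries are at most $2^\kappa$ in magnitude. By Lemma A.1, evaluating this recurrence with polynomially many bits proves (ii). ∎

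## B Proofs for Binary Chains

### B.1 Efficient Global Optimization (Theorem 4.1)

Let $N_{ij}$ count the transitions $i\to j$ in the context. Then

$$N_{11}=\sum_{\tau=1}^dG_{\tau,\tau+1},\qquad N_{10}=\sum_{\tau=1}^dG_{\tau\tau}-N_{11},\qquad N_{01}=\sum_{\tau=2}^{d+1}G_{\tau\tau}-N_{11},$$

and the four counts sum to $nd$. The likelihood of the kernel is proportional to $\prod p_{ij}^{N_{ij}}$, so $G$ determines the posterior. For the uniform prior, the posterior is the product of

$$p_{01}\sim\mathrm{Beta}(N_{01}+1,N_{00}+1),\qquad p_{11}\sim\mathrm{Beta}(N_{11}+1,N_{10}+1).$$

Let $\pi_1$ be the initial distribution, and index matrices by the states $0,1$. For $i\le j$,

$$\mathbb E[s_is_j\mid\mathsf P]=(\pi_1\mathsf P^{i-1})_1(\mathsf P^{j-i})_{11}.$$

This is a polynomial of degree at most $d$ in two variables. Expanding it and inserting the Beta moments gives $\Gamma(G)$ and $h(G)$ exactly, in time $\mathrm{poly}(d,\log(2n))$. For a finite prior, compute the posterior weights directly in time $\mathrm{poly}(d,n,\ell)$.

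Rational linear algebra then gives $w^*(G)$. Round it, convert the algorithm to a circuit, and apply Theorem 3.2(i), with total error at most $\sqrt\varepsilon/d$ in each coordinate. By (1), the network is ε-optimal. ∎

### B.2 The Limiting Loss (Proposition 4.2)

Fix a kernel with positive entries, and put $\alpha=p_{01}$ and $\lambda=p_{11}-p_{01}$. The innovations $\xi_\tau=s_\tau-\lambda s_{\tau-1}-\alpha$ are martingale differences with variances $v_\tau$.

The coordinates of $x$ span the same space as $s_1,\alpha+\xi_2,\dots,\alpha+\xi_d$. These variables have mean $\mu=(p,\alpha,\dots,\alpha)$ and covariance $C=\mathrm{diag}(p(1-p),v_2,\dots,v_d)$. The squared $L^2$ distance from the constant $1$ to their span is $(1+\mu^\top C^{-1}\mu)^{-1}$.

Since $y=\lambda s_d+\alpha+\xi_{d+1}$, the best linear predictor $\bar w(\mathsf P)$ for this kernel has loss

$$v_{d+1}+\frac{\alpha^2}{1+\mu^\top C^{-1}\mu}.$$

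This is the expression in the proposition. Conditioning on the kernel and the context shows that its expectation is a lower bound on $f^*$.

For the upper bound, the empirical kernel is a function of $G$ and converges to $\mathsf P$. Evaluate $\chi\bar w$ at the empirical kernel, where $\chi\in[0,1]$ is a continuous cutoff compactly supported in $(0,1)^2$. Predict zero if $G=0$ or if a row of the empirical kernel is undefined. By bounded convergence, the loss tends to that of $\chi(\mathsf P)\bar w(\mathsf P)$. By convexity, the latter has conditional loss at most $1$. Letting $\chi\uparrow1$ gives the matching bound.

Finally, $v_\tau\to v_\infty>0$ for almost every kernel. So $d$ times the second term in the proposition tends to $v_\infty$. It is bounded by $d/(4(d-1))$, because $v_\tau\le1/4$. Dominated convergence completes the proof. ∎

## C Proof of the Equivalence with the Permanent (Theorem 4.3)

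Fix $t\ge2$. For a nonnegative real matrix $N$ indexed by $\mathcal S$, write $N_i=\sum_jN_{ij}$. A context with transition counts $N$ has probability

$$\mathcal L(N)=(t+1)^{-n}\prod_i\frac{t!\,\prod_jN_{ij}!}{(N_i+t)!}.\tag{5}$$

Its posterior has independent rows $\mathrm{Dir}(N_{i,\cdot}+\mathbf 1)$. Let $\Gamma_N$ and $h_N$ be the query moments under this law, which is defined for all real $N\ge0$. Every trajectory has positive probability, so $\Gamma_N\succ0$. Put $w_N=\Gamma_N^{-1}h_N$.

Under this law, a query with transition counts $k_{ij}$ has probability

$$\frac1{t+1}\prod_i\frac{\prod_j(N_{ij}+1)^{(k_{ij})}}{(N_i+t+1)^{(k_i)}},$$

where $r^{(k)}$ is the rising factorial. So $\Gamma_N$ and $h_N$ have a common denominator of degree $(t+1)d$ in $N$, and numerators of at most that degree.

By Cramer's rule, the entries of $w_N$ are ratios of polynomials of degree at most $(t+1)d^2$. Their common denominator is nonzero for $N\ge0$. For integer $N$, all these quantities can be computed in polynomial time, by expanding the moments as polynomials in the $(t+1)^2$ kernel entries and integrating.

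### C.1 From the Permanent to Optimal Networks

Up to a common factor, the entries of $\Gamma(G)$ and $h(G)$ are sums over all prompts with Gram matrix $G$. Each summand is the probability of the prompt times $x_ix_j$ or $x_iy$.

By (5) with $n+1$ trajectories, multiplying by $(t+1)^{n+1}\big(((n+1)d+t)!\big)^{t+1}$ makes every summand an efficiently computable nonnegative integer. The sums are then #P functions. Hence $w^*$ is computable in polynomial time with a PERM oracle. Theorem 3.2(i) and (1) give both "if" directions, with plain networks.

### C.2 Encoding a Graph in a Gram Matrix

Take a bipartite graph with $k$ edges and $\mu$ perfect matchings. Let $\nu=(\nu_0,\dots,\nu_3)$ be nonnegative integers, chosen later. We build a context whose columns are trajectories and whose rows are time steps. The columns are:

- two special columns $g$ and $c$;
- a block $(j,1),\dots,(j,4)$ for each edge $j$;
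- $1+\nu_0$ *free* columns, one of which is called $c'$;
- three padding sets $\Pi_1,\Pi_2,\Pi_3$ of sizes $\nu_1,\nu_2,\nu_3$.

The rows are listed below, with $\mathbf 1_A$ denoting an indicator. Each single row and each pair is preceded and followed by a zero row.

1. The constant row $t$.
2. For each edge $j$ and $i=1,2,3$, the row $t\mathbf 1_{\{(j,i),(j,i+1)\}}$.
3. For each vertex $v$, the row $t\mathbf 1_{\{g\}\cup\{(j,2):\,v\in j\}}$.
4. The pair $\zeta'=\mathbf 1_g+t\mathbf 1_c$ followed by $\zeta=t\mathbf 1_{\{g\}\cup\{(j,1),(j,3):\ j\text{ an edge}\}}+\mathbf 1_{c'}$.
5. The row $t\mathbf 1_{\Pi_1}$, the pair $(\mathbf 1_{\Pi_2},t\mathbf 1_{\Pi_2})$, and the pair $(t\mathbf 1_{\Pi_3},\mathbf 1_{\Pi_3})$.

Append a zero row if necessary to make $d$ even. The value of $d$ does not depend on $\nu$. Let $G$ be the Gram matrix of this context, and let $N=N(\nu)$ be its transition counts. With $E_{ij}$ denoting matrix units, put

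$$C_+=E_{01}+E_{1t}+E_{t0},\qquad C_-=C_+^\top,\qquad\Delta=C_--C_+ .$$

The pair in item 4 contains the transitions of $C_+$, so $N+\Delta\ge0$.

**Lemma C.1.** *Every context with Gram matrix $G$ has counts $N$ or $N+\Delta$. There are exactly $\mu$ times as many contexts of the second kind as of the first.*

*Proof.* Consider any such context.

*The values in each row are determined.* The row from item 1 has squared norm $nt^2$, so it is constant. Consequently $G$ gives both $\sum r$ and $\sum r^2$ for every row $r$.

Rows with $\sum r(t-r)=0$ take values in $\{0,t\}$, and rows with $\sum r(r-1)=0$ take values in $\{0,1\}$. For $\zeta$ and $\zeta'$ we have $\sum r(t-r)=t-1$, the least positive value of a single summand. So exactly one entry lies outside $\{0,t\}$, and it equals $1$ or $t-1$. It equals $1$ because $\sum r\equiv1\pmod t$. Every row therefore has the same multiset of entries as in our construction.

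*All rows other than $\zeta$ are determined up to a common column permutation.* Orthogonal rows have disjoint supports. The three rows of an edge have supports of size two. Consecutive supports meet once, and the outer two are disjoint, so they form a block as constructed.

The two rows of a padding pair have the same support, by their inner product. The blocks, the padding sets and the support of $\zeta'$ are mutually disjoint. Name the columns $g$ and $c$ according to the entries of $\zeta'$.

A vertex row has inner product $t$ with $\zeta'$, so its support contains $g$. The support has $\deg(v)$ other columns. For each incident edge $j$, it meets the first two supports of block $j$. It can use only one column in each such block, so that column is $(j,2)$.

*Counting the choices of $\zeta$.* Fix the other rows. The row $\zeta$ gives Gram matrix $G$ exactly when it has $2k+1$ entries $t$, one entry $1$ and zeros elsewhere, vanishes on the padding, and satisfies

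$$\zeta(g)+t\zeta(c)=t,\qquad\zeta(j,i)+\zeta(j,i+1)=t,\qquad\zeta(g)+\sum_{j\ni v}\zeta(j,2)=t$$

for all edges $j$, all $i\le3$ and all vertices $v$. The first equation leaves two cases.

- If $(\zeta(g),\zeta(c))=(t,0)$, then every $\zeta(j,2)$ is zero. This determines the blocks. The entry $1$ lies in a free column, giving $1+\nu_0$ choices. The counts are $N$.
- If $(\zeta(g),\zeta(c))=(0,1)$, then all other entries are $0$ or $t$. The edges with $\zeta(j,2)=t$ form a perfect matching, and every perfect matching can occur. Each block contains two entries $t$, and the remaining entry $t$ lies in a free column. This gives $\mu(1+\nu_0)$ choices.

In the second case, the transitions $0\to1,\ 1\to t,\ t\to0$ between $\zeta'$ and $\zeta$ are replaced by $0\to t,\ 1\to0,\ t\to1$. All other counts are unchanged, so the counts are $N+\Delta$. The number of arrangements of the other rows is a common factor in the two cases. ∎

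### C.3 Making the Two Posteriors Distinguishable

**Lemma C.2.** *Some $\nu\in\{0,\dots,2(t+1)d^2\}^4$ satisfies $w_{N(\nu)+\Delta}\ne w_{N(\nu)}$. It can be found in polynomial time.*

*Proof.* Exhaustive search takes polynomial time, so only existence needs proof. We have $N(\nu)=N(0)+\sum_i\nu_iV_i$, where

$$V_0=E_{0t}+E_{t0}+(d-2)E_{00},\qquad V_1=V_0+E_{0t}+E_{t0}-2E_{00},$$

$$V_2=V_0+C_+-3E_{00},\qquad V_3=V_0+C_--3E_{00}.$$

Since $2V_0-V_1=dE_{00}$, the span of the $V_i$ contains $C_+$ and $C_-$. Let $\mathcal A=N(0)+\mathrm{span}\{V_i\}$.

Suppose equality holds on the whole grid. After clearing denominators, it is a polynomial equation of degree at most $2(t+1)d^2$ in $\nu$. Hence $w_{N+\Delta}=w_N$ holds as an identity of rational functions on $\mathcal A$. For nonnegative $N\in\mathcal A$, the rational function $r\mapsto w_{N+r\Delta}$ is then periodic, and therefore constant.

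For $|r|<1/2$, put

$$\mathsf P_r=\tfrac12(C_++C_-)+r\Delta .$$

It follows that $w_{N(0)+R\mathsf P_r}$ does not depend on $r$, for any $R>0$.

Let $R\to\infty$. Rows $0,1,t$ of the random kernel converge to those of $\mathsf P_r$, while any other rows remain uniform on the simplex. The moments converge to polynomials $\Gamma^r$ and $h^r$ in $r$.

The matrix $\Gamma^r$ is positive definite. Indeed, the initial state and every transition have at least two possible outcomes, so no nonzero linear form in $x$ vanishes almost surely. Thus one vector $w$ satisfies $\Gamma^rw=h^r$ for all $|r|<1/2$. The first coordinate of this equation is

$$\sum_{j=1}^dw_j\,\mathbb E_r[s_1s_j]=\mathbb E_r[s_1s_{d+1}].$$

The left side has degree at most $d-1$ in $r$. On the right, only paths within $\{0,1,t\}$ contribute to $r^d$. Restrict $\Delta$ to these three states and put $q=(0,1,t)^\top$. Then $\Delta^2=\mathbf 1\mathbf 1^\top-3I$. Since $d$ is even, the coefficient of $r^d$ is

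$$\frac{q^\top\Delta^dq}{t+1}=\frac{(-3)^{d/2}}{t+1}\Big\|q-\frac{t+1}3\mathbf 1\Big\|^2\ne0 .$$

This is a contradiction. ∎

### C.4 From Optimal Networks to the Permanent

Choose $\nu$ by Lemma C.2. Then $n$ and $d$ are polynomial in the size of the graph. By Lemma C.1, the posterior odds of $N+\Delta$ against $N$ are

$$\Omega=\mu\,\mathcal L(N+\Delta)/\mathcal L(N).$$

The normal equations for $w^*=w^*(G)$ are therefore

$$(\Gamma_N+\Omega\,\Gamma_{N+\Delta})\,w^*=h_N+\Omega\,h_{N+\Delta}.\tag{6}$$

Since $\mu\le2^k$, the entries of $w^*$ are rationals whose denominators are bounded by a known $H=2^{\mathrm{poly}(n,d)}$.

Next we show that an ε-optimal network is accurate at this particular $G$. Reveal the states of a prompt one at a time. Each has conditional probability at least $1/((n+1)d+t+1)$. Hence every prompt has probability at least

$$\delta=((n+1)d+t+1)^{-(n+1)(d+1)}.$$

In (1), retain only our context and the queries $x=e_1,\dots,e_d$. This gives

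$$f(\theta)-f^*\ge\delta\,\|w_\theta(G)-w^*\|_2^2 .$$

Take $\varepsilon=\delta/(64H^4)$, so that $\log(1/\varepsilon)$ is polynomial. An ε-optimal general network has $\|w_\theta(G)-w^*\|_2\le1/(8H^2)$. If it has polynomial size, Theorem 3.2(ii) evaluates $w_\theta(G)$ to accuracy $1/(8H^2)$ in polynomial time. Continued fractions then recover $w^*$ exactly.

Rearranging (6) gives

$$\Gamma_N(w^*-w_N)=\Omega\,\Gamma_{N+\Delta}(w_{N+\Delta}-w^*).$$

The vector multiplying $\Omega$ is nonzero. Otherwise we would have $w^*=w_{N+\Delta}$ and $w^*=w_N$, contrary to Lemma C.2. This equation therefore determines $\Omega$, and hence $\mu$.

An efficient training algorithm thus solves PERM in polynomial time, which proves (ii). If small networks merely exist, supply them as advice for the polynomially many relevant pairs $(n,d)$, each at the smallest ε required for the given input length. This gives polynomial-size circuits for PERM and proves (i). ∎
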